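# Polynomial-time online learning for multi-site river pollution source identification

Claude

*Autonomous unpublished manuscript*

**Abstract.** A pollutant is released at an unknown time from at most $K$ unknown sites along a river, and one downstream sensor takes $N$ noisy readings. Fitting the release is a non-convex problem in $2K+1$ variables, and exhaustive search is exponential in $K$. In this paper, polynomial-time algorithms with global guarantees are developed for advection-dispersion equations with arbitrary smooth coefficients in space and time. No separation, conditioning, or error bound condition is imposed. For arbitrary data, a linear program finds the fewest sites compatible with given error bars, and the least-squares loss can be minimized within a factor $2K+2$, up to an arbitrarily small additive error. Under noise of level $\sigma$, a release with at most $K$ sites and total squared error $\tilde O(\sigma^2K^2)$ is computed after every reading. Online forecasts attain cumulative regret $\tilde O(K^2)$ against the global optimum under random noise, and $\tilde O(K\sqrt N)$ for arbitrary data. The river enters these error and regret bounds only through a logarithm. The results extend to nonnegative sparse regression with any strictly totally positive design.

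## 1 Introduction

A storm or an earthquake can make several outfalls along a river discharge at the same moment. By the time their plumes reach a monitoring station, dispersion has merged them into one curve. The decision maker must infer from this curve how many sites were involved, where they are, how much each released, and when.

### 1.1 Pollution Source Identification

The available guarantees fall into three streams.

1) *The analytic approach* proves uniqueness from exact time traces (El Badia et al., 2005; Jin and Zhou, 2026).

2) *The local optimization approach* descends a non-convex loss. For the related problem of spike deconvolution, convergence is known near separated spikes (Ferreira Da Costa and Chi, 2022). For univariate Gaussian location mixtures, the population likelihood has a benign landscape, but sampling noise can create local optima (arXiv:2612.34252). Global estimators for mixtures use a number of components that is larger by logarithmic factors (Liu et al., 2022), or a running time whose exponent grows with that number (He and Cheng, 2026).

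3) *The convex approach* fits an arbitrary nonnegative measure. For Chebyshev systems, it is exact without noise (Schiebinger et al., 2015; Eftekhari et al., 2018). The bounds with noise depend on the kernel and on the configuration, and the fitted measure need not have $K$ sites.

On a grid of sites, the problem is sparse regression with nearly collinear columns. For general ill-conditioned designs, polynomial-time sparse estimators cannot match exhaustive search, under a standard complexity assumption (Zhang et al., 2014). Known ways around this obstacle need other structure, such as random designs of low treewidth (Kelner et al., 2021).

### 1.2 Online Learning

Huang, Jiang and Liu (2020) formulated the identification of one source in a uniform river as online non-convex learning, and asked how much streaming data a given precision requires. They bound the local regret of Hazan et al. (2017) by $O(N)$. Under an error bound condition, they also bound the cumulative regret by $O(N)$. Linear regret does not imply that the source is found.

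Sublinear cumulative regret is known for non-convex losses when a global optimization oracle is available (Suggala and Netrapalli, 2020). For sparse regression, exponential weights give logarithmic regret (Gerchinovitz, 2013), without a polynomial running time guarantee. For $K=1$, both methods can be run on a grid. The difficulty is to keep the exponent of the running time independent of $K$. Kale et al. (2017) obtain efficient online sparse regression under a restricted isometry condition, which overlapping plumes violate.

### 1.3 Contributions and Organization

The main contributions are as follows.

1. The sparsest release within arbitrary error bars is found exactly by a linear program, and least squares over $K$-site releases is approximated within a factor $2K+2$ (Theorems 3.1 and 3.2).
2. A $K$-site estimate with total squared error $\tilde O(\sigma^2K^2)$ is computed in polynomial time. The minimal number of samplings, and a sample size sufficient for a given precision, are derived (Theorems 3.3 and 3.4).
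3. Cumulative regret $\tilde O(K^2)$ under random noise, and $\tilde O(K\sqrt N)$ for arbitrary data, is attained in polynomial time (Theorems 4.1 and 4.2).

The key observation is Proposition 2.5. If candidate sites are removed by projection in *adjacent pairs*, all remaining plumes stay nonnegatively correlated. Greedy selection then converges at a rate free of any condition number.

Several ideas are borrowed. Theorem 3.1 builds on extremal problems with moment inequalities (Karlin and Studden, 1966, Chapter III; Kreĭn and Nudel'man, 1977, Chapter VI). Its use of the earliest time parallels the variance estimator of Lindsay (1989). The use of an inequality like (5) to analyze greedy selection follows Das and Kempe (2011). The charging argument for Algorithm 1 comes from Bar-Yehuda and Even (1981). Section 4 adapts the reweighting of Clarkson (1995) and the online greedy method of Streeter and Golovin (2008), which Kale et al. (2017) combined with batching.

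Section 2 gives the model and its properties. Section 3 develops the identification algorithms, and Section 4 treats cumulative regret. Section 5 gives an application, and Section 6 concludes. Proofs are in the appendices.

## 2 Preliminaries

### 2.1 Notations

The Euclidean norm is $\|\cdot\|$, and $\|\cdot\|_J$ is its restriction to the coordinates in $J$. A matrix is *strictly totally positive* (STP) if all its minors are positive. A vector has *weak signs* $+,-,\dots$ if its entries are successively $\ge0,\le0,\dots$. The notation $O(\cdot)$ hides absolute constants only, and $\tilde O(\cdot)$ also hides powers of the logarithm $H$ in (3).

Running time counts exact arithmetic operations, evaluations of the river model, and linear or convex quadratic programs of polynomial size.

### 2.2 Problem Settings

The sensor is at position $0$, and $l\in[0,L]$ is the distance upstream. The release time lies in $[t_-,t_+]$, where $t_-<t_+$. The schedule
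$$t_+<T_1<\dots<T_N<\bar T,\qquad N\ge2,$$
is arbitrary and known in advance. No reading is taken at the auxiliary time $\bar T$.

A *release* is a pair $x=(\nu,t)$, where $\nu$ is a finite nonnegative measure on $[0,L]$. Its *sites* are the support points of $\nu$. For $1\le K\le N$, the set of releases with at most $K$ sites is $\mathcal F_K$.

### 2.3 Advection-Dispersion Equation

Let $G(T|l,t)$ be the concentration at the sensor at time $T$ caused by a unit mass released at $(l,t)$. Two models are covered, and the model is assumed known.

The *uniform river* of Huang et al. (2020) has, for $l\ge0$ and $\tau=T-t$,
$$G(T|l,t)=\frac{1}{A\sqrt{4\pi D\tau}}\exp\Big(-\frac{(l-v\tau)^2}{4D\tau}-k\tau\Big).\tag{1}$$

The *variable river* has $G(T|l,t)=u(0,T)$, where $Au=\delta_l$ at time $t$ and
$$\partial_T(Au)=\partial_y(AD\,\partial_yu)+\partial_y(Avu)-kAu,\qquad 0<y<L.\tag{2}$$
The area $A>0$, dispersion $D>0$, velocity $v$, and decay rate $k$ are smooth functions on $[0,L]\times\mathbb R$. Each end carries a condition $\partial_yu=\omega(T)u$, with its own smooth $\omega$. This includes free outflow at the sensor and zero pollutant flux upstream.

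A release produces the curve $C_x(T)=\int G(T|l,t)\,\nu(dl)$. The vector of its values at the sampling times is also written $C_x$. Since $G$ is smooth and positive, there is $\Lambda\ge1$ such that, for all $n$,
$$\Big|\log\frac{G(T_n|l,t)}{G(T_n|l',t')}\Big|\le\Lambda\max\Big\{\frac{|l-l'|}{L},\frac{|t-t'|}{t_+-t_-}\Big\}.$$
For (1), the derivatives of $\log G$ are rational in the physical parameters, so $\Lambda$ is explicit.

### 2.4 Problem Formulation

Units are chosen so that the readings $c_1,\dots,c_N$ lie in $[-1,1]$.

**Definition 2.1** (Cumulative regret). If the forecast $\hat c_n$ is issued before $c_n$ is seen, then
$$\mathfrak R(N)=\sum_{n=1}^N(\hat c_n-c_n)^2-\inf_{x\in\mathcal F_K}\sum_{n=1}^N\big(C_x(T_n)-c_n\big)^2.$$

**Assumption 2.2.** There is $x^*\in\mathcal F_K$ with $c_n=C_{x^*}(T_n)+\xi_n$. The $\xi_n$ are independent of one another and of the algorithm. They satisfy $\mathbb Ee^{z\xi_n}\le e^{\sigma^2z^2/2}$ for all real $z$, with known $\sigma\in(0,1]$.

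When this assumption is not made, set $\sigma=1$. For $\delta\in(0,1)$, define
$$\varepsilon=\frac{\sigma^2}{25N},\quad p=\Big\lceil\frac\Lambda\varepsilon\Big\rceil,\quad H=\log\frac{Np}\delta,\quad R=\lceil16KH\rceil,\quad\theta=8\sigma^2RH.\tag{3}$$

The *grid sites* are $l_j=(j-1)L/p$ and the *grid times* are $t_-+(j-1)(t_+-t_-)/p$, for $1\le j\le p$. Rounding the sites and time of $x\in\mathcal F_K$ down gives a grid release $x^\circ\in\mathcal F_K$ with
$$|C_{x^\circ}(T_n)-C_x(T_n)|\le2\varepsilon\,C_x(T_n)\quad\text{for all }n.\tag{4}$$

### 2.5 Properties of Loss Functions

The first proposition is a form of the classical total positivity of one-dimensional diffusion.

**Proposition 2.3.** In both models, the following hold.

(i) If $t<\tau_1<\dots<\tau_m$ and $y_1<\dots<y_m$ are positions in the river, then $\det[G(\tau_i|y_j,t)]>0$.

(ii) For $t<t'$ and each $l$, there is a function $P\ge0$ with $G(T|l,t)=\int G(T|y,t')P(y)\,dy$ for all $T>t'$.

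Here positions range over $[0,\infty)$ for (1) and over $[0,L]$ for (2).

**Proposition 2.4.** Let $x=(\nu,t)$ be any release, and let $x'=(\nu',t')\in\mathcal F_K$ with $t'\ge t$. Suppose $C_{x'}-C_x$ has weak signs $+,-,\dots,+$ at $2K+1$ increasing times after $t_+$. Then $x=x'$ or $\nu=\nu'=0$.

Fix a grid time $t$ and an interval $J$ of rounds. *Pair $j$* consists of the two vectors
$$\big(G(T_n|l_j,t)\big)_{n\in J},\qquad\big(G(T_n|l_j+\tfrac{L}{2p},t)\big)_{n\in J}.$$
For $Q\subset\{1,\dots,p\}$, let $V_J(Q)$ be the span of the pairs in $Q$. Define the residual loss and the gain by
$$F_J(Q)=\min_{f\in V_J(Q)}\|c-f\|_J^2,\qquad\Delta_J(j|Q)=F_J(Q)-F_J(Q\cup\{j\}).$$

**Proposition 2.5.** Let $f$ be a nonnegative combination of the vectors in the pairs of a set $Q^*$. For all data $c$ and all $Q$,
$$F_J(Q)-\|c-f\|_J^2\le\sum_{j\in Q^*}\Delta_J(j|Q).\tag{5}$$

The three propositions are proved in Appendix A.

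## 3 The Algorithm

Consider finite error bars $[\alpha_i,\beta_i]$ for $1\le i\le n$, a compact set $X\subset[0,L]$, and a time $t$. The basic linear program is
$$\min\ C_{(\nu,t)}(\bar T)\quad\text{over }\nu\ge0\text{ on }X,\quad\text{subject to }\alpha_i\le C_{(\nu,t)}(T_i)\le\beta_i\text{ for all }i.\tag{6}$$
Points are *separated in $X$* if a point of $X$ lies strictly between any two of them.

**Theorem 3.1.** Let $\nu$ solve (6).

(i) Suppose $\nu$ has $K+1$ sites separated in $X$. Then there are $2K+1$ increasing sampling times at which $C_{(\nu,t)}$ touches the lower, upper, …, lower bar. For any such times, no release in $\mathcal F_K$ at a time $t'\ge t$ satisfies the corresponding $2K+1$ constraints.

(ii) Let $X=[0,L]$, and let $t$ be the earliest time in $[t_-,t_+]$ at which (6) is feasible. Then $(\nu,t)$ has the fewest sites among all releases that satisfy the error bars.

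Thus the earliest explanation of the data is also the sparsest. When $K$ sites do not suffice, part (i) supplies a short list of bars of which at least one must be wrong. Algorithm 1 widens all bars on this list.

**Algorithm 1** (Error-bar widening).

*Input:* $b\in\mathbb R^n$. If $b=0$, return the zero release. Otherwise set $\eta=\varepsilon^2\|b\|^2$, and let $X$ be the set of grid sites.

For each grid time $t$:

1. Let $g$ be the Euclidean projection of $b$ onto the cone $\{C_{(\nu,t)}:\nu\ge0\text{ on }X\}$. Set $m_1=\dots=m_n=0$.
2. Solve (6) with the bars $g_i\pm\sqrt{\eta m_i/n}$.
3. If the solution has $K+1$ separated sites, add one to $m_i$ at $2K+1$ times given by Theorem 3.1(i), and go to Step 2.
4. Otherwise cover its sites, from left to right, by at most $K$ sets $\{l_j,l_{j+1}\}$. Move the mass of each set to $l_j$.

*Output:* the release $\hat x$ so obtained for which $\|C_{\hat x}-b\|$ is smallest.

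Under random noise, the readings are first denoised by greedy selection. For given $t$ and $J$, let $Q_J^{\rm g}$ be obtained from the empty set by adding, $R$ times, an index of largest gain.

**Algorithm 2** (Identification after round $n$).

1. With $J=\{1,\dots,n\}$, compute $Q_J^{\rm g}$ for each grid time. Keep the time with the smallest $F_J(Q_J^{\rm g})$.
2. Let $b$ be the orthogonal projection of $(c_1,\dots,c_n)$ onto $V_J(Q_J^{\rm g})$.
3. Return the output $x^n$ of Algorithm 1 on $b$.

### 3.1 Performance Analysis

**Theorem 3.2.** For every $b\in\mathbb R^n$, Algorithm 1 solves $O(np/\varepsilon^2)$ linear programs and returns $\hat x\in\mathcal F_K$ with
$$\|C_{\hat x}-b\|\le\sqrt{2K+2}\,\Big(\inf_{x\in\mathcal F_K}\|C_x-b\|+9\varepsilon\|b\|\Big).$$
This holds for any choice of $\varepsilon\in(0,1/20]$, with $p=\lceil\Lambda/\varepsilon\rceil$.

**Theorem 3.3.** Under Assumption 2.2, with probability at least $1-\delta$, the estimates $x^n\in\mathcal F_K$ of Algorithm 2 satisfy
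$$\sum_{i=1}^n\big(C_{x^n}(T_i)-C_{x^*}(T_i)\big)^2=O(\sigma^2K^2H^2)\quad\text{for all }n\le N.$$
The running time is polynomial in $N$, $p$, and $H$, with an absolute exponent.

For comparison, least squares over all $p^K$ grid supports gives $O(\sigma^2KH)$. Polynomial time therefore costs a factor $O(KH)$ in the bound, however close the sites are.

### 3.2 Minimal Number of Samplings

A release with exactly $K$ sites is identified with the vector in $\mathbb R^{2K+1}$ of its masses, ordered sites, and time.

**Theorem 3.4.** (i) Exact readings at any $2K+1$ distinct times determine every nonzero release in $\mathcal F_K$. No set of $2K$ times does so.

(ii) Let $x^*$ have exactly $K$ sites, all in $(0,L)$, and fix $2K+1$ disjoint compact intervals in $(t_+,\bar T)$. There are $\kappa,r_0>0$, depending only on the river model, $x^*$, and these intervals, with the following property. Suppose each interval contains at least $m$ of $T_1,\dots,T_n$, and $\sigma KH/\sqrt m\le r_0$. Then, on the event of Theorem 3.3, $x^n$ has exactly $K$ sites and
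$$\|x^n-x^*\|\le\kappa\,\sigma KH/\sqrt m.$$

Hence $m\ge(\kappa\sigma KH/\rho)^2$ readings per interval give any sufficiently small precision $\rho$. Unlike the other constants in this paper, $\kappa$ depends on the configuration. This is unavoidable, since nearly coincident sites give nearly identical readings.

The proofs for this section are in Appendix B.

## 4 Cumulative Regret

A good fit to past readings need not forecast the next one well. The online algorithm therefore draws its pairs at random, and it reweights them whenever greedy selection shows that the draw was poor.

Two standard tools for readings in $[-1,1]$ are used (Cesa-Bianchi and Lugosi, 2006, Sections 3.3 and 11.8). All forecasts are clipped to $[-1,1]$.

- Exponential weighting of $M$ forecasters loses at most $8\log M$ more than the best of them.
- The Vovk–Azoury–Warmuth forecaster, with features $z_i$ and penalty $\lambda$, loses at most $\lambda\|w\|^2+\log\det(I+\lambda^{-1}\sum_iz_iz_i^\top)$ more than any fixed coefficient vector $w$.

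Given $Q$ with $|Q|\le R$ and a first round $a$, define *the forecaster for $Q$* as follows. For each possible last round $n$, run the second tool with $\lambda=1/N$ on an orthonormal basis of $V_{[a,n]}(Q)$, and let it forecast zero after round $n$. Combine these runs by the first tool. The least-squares coefficients have squared norm at most $N$, and $\sum_iz_iz_i^\top=I$. So, for every $n\ge a$,
$$\sum_{i=a}^n(\hat c_i-c_i)^2\le F_{[a,n]}(Q)+1+2R\log(1+N)+8\log N=F_{[a,n]}(Q)+O(RH).\tag{7}$$

**Algorithm 3** (Reweighted paired regression).

Run one copy of the following procedure for each grid time, and combine the $p$ forecasts by exponential weighting. Initially $w_1=\dots=w_p=1$.

1. At the first round $a$ of a phase, draw $j_1,\dots,j_R$ independently with probabilities proportional to $w$. Let $Q_r=\{j_1,\dots,j_r\}$, and start the forecaster for $Q_R$.
2. After each round $n$, set $J=[a,n]$ and $U_J=F_J(Q_J^{\rm g})+2\theta$.
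3. If $F_J(Q_R)>U_J+\theta$, end the phase. Multiply each $w_j$ by $2^{\rho_j}$, where
$$\rho_j=\frac1R\sum_{r=0}^{R-1}\rho_{r,j},\qquad\rho_{r,j}=\min\Big\{1,\frac{\Delta_J(j|Q_r)}{F_J(Q_r)-U_J}\Big\},$$
and begin a new phase at round $n+1$.

**Theorem 4.1.** Under Assumption 2.2, Algorithm 3 satisfies $\mathfrak R(N)=O(K^2H^3)$ with probability at least $1-2\delta$. Its running time is polynomial in $N$, $p$, and $H$, with an absolute exponent.

For arbitrary data, the phases are given a fixed length.

**Algorithm 4.** Proceed as in Algorithm 3, but use phases $J$ of length $B=\lceil\sqrt{NH}\rceil$ and $R$ weight vectors $w^{(0)},\dots,w^{(R-1)}$. Draw $j_{r+1}$ according to $w^{(r)}$. At the end of a phase, multiply $w_j^{(r)}$ by $2^{\Delta_J(j|Q_r)/B}$.

**Theorem 4.2.** For every fixed sequence $c\in[-1,1]^N$, Algorithm 4 runs in polynomial time and satisfies $\mathbb E\,\mathfrak R(N)=O(KH^{3/2}\sqrt N)$.

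Both theorems are proved in Appendix C.

**Remark 4.3.** If the readings are nonnegative, the forecasts may be truncated at zero. Each is then the value $C_x(T_n)$ of a suitably scaled release, so the bounds apply to the cumulative regret of Huang et al. (2020). Such a release need not be near $x^*$. The identification guarantee is supplied by Algorithm 2, which runs alongside.

## 5 Application

For a fixed release time, the error and regret analysis uses only total positivity.

**Corollary 5.1.** Let $M$ be any $N\times2p$ STP matrix, and let $s^*\ge0$ have at most $K$ nonzero entries. Let $c=Ms^*+\xi\in[-1,1]^N$, with noise as in Assumption 2.2, and put $H=\log(25N^2p/(\sigma^2\delta))$. A vector $\hat s\ge0$ with at most $2K$ nonzero entries can be computed in polynomial time such that, with probability at least $1-\delta$,
$$\|M(\hat s-s^*)\|^2=O(\sigma^2K^2H^2).$$
The regret bounds of Theorems 4.1 and 4.2 hold against nonnegative $K$-sparse vectors.

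*Proof.* Let pair $j$ consist of columns $2j-1$ and $2j$. In Algorithm 1, use all columns and omit the merging in Step 4.

A row playing the role of $\bar T$ is appended as follows. Choose its entries from left to right, each so large that all contiguous minors with that entry in the bottom right corner are positive. The extended matrix is STP by Fekete's criterion, which states that positivity of all contiguous minors suffices (Pinkus, 2010, Chapter 2).

The proofs then apply with one release time and no rounding. They use only $H\ge\log(Np/\delta)$ and $H\ge\log(25N^2/(\sigma^2\delta))$. ∎

The corollary covers Gaussian deconvolution, sums of decaying exponentials, and Cauchy kernels $1/(T+l)$ with positive arguments, on arbitrary sampling points.

## 6 Conclusion

Simultaneous releases in a one-dimensional river can be identified and forecast in polynomial time, with guarantees against the global optimum and without a conditioning assumption.

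Several questions remain. It is not known whether $K^2$ can be replaced by $K$, or whether polylogarithmic regret can be attained efficiently for arbitrary data in every river. Releases at different times and the joint use of several sensors are not covered. The running times assume exact arithmetic, and the algorithms have not been tested numerically.

## References

- Angenent, S. (1988). The zero set of a solution of a parabolic equation. *J. Reine Angew. Math.* 390.
- Bar-Yehuda, R. and Even, S. (1981). A linear-time approximation algorithm for the weighted vertex cover problem. *J. Algorithms* 2.
- Cesa-Bianchi, N. and Lugosi, G. (2006). *Prediction, Learning, and Games*. Cambridge.
- Chen, X.-Y. (1998). A strong unique continuation theorem for parabolic equations. *Math. Ann.* 311.
- Clarkson, K. (1995). Las Vegas algorithms for linear and integer programming when the dimension is small. *J. ACM* 42.
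- Das, A. and Kempe, D. (2011). Submodular meets spectral. *ICML*.
- Eftekhari, A., Tanner, J., Thompson, A., Toader, B. and Tyagi, H. (2018). Sparse non-negative super-resolution: simplified and stabilised. arXiv:1804.01490.
- El Badia, A., Ha-Duong, T. and Hamdi, A. (2005). Identification of a point source in a linear advection-dispersion-reaction equation. *Inverse Problems* 21.
- Ferreira Da Costa, M. and Chi, Y. (2022). Local geometry of nonconvex spike deconvolution from low-pass measurements. arXiv:2208.10073.
- Gerchinovitz, S. (2013). Sparsity regret bounds for individual sequences in online linear regression. *JMLR* 14.
- *Global convergence of EM for univariate Gaussian mixtures with free weights* (2026). arXiv:2612.34252.
- Hazan, E., Singh, K. and Zhang, C. (2017). Efficient regret minimization in non-convex games. *ICML*.
- He, H. and Cheng, G. (2026). Sharp proper estimation of fixed-component Gaussian location mixtures in polynomial time. arXiv:2608.12701.
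- Hsu, D., Kakade, S. and Zhang, T. (2012). A tail inequality for quadratic forms of subgaussian random vectors. *Electron. Commun. Probab.* 17.
- Huang, W., Jiang, J. and Liu, X. (2020). Online non-convex learning for river pollution source identification. arXiv:2005.11065.
- Jin, B. and Zhou, Z. (2026). On the unique identification of finitely many radial heat sources. arXiv:2611.30686.
- Kale, S., Karnin, Z., Liang, T. and Pál, D. (2017). Adaptive feature selection: computationally efficient online sparse linear regression under RIP. *ICML*.
- Karlin, S. and Studden, W. (1966). *Tchebycheff Systems*. Interscience.
- Kelner, J., Koehler, F., Meka, R. and Rohatgi, D. (2021). On the power of preconditioning in sparse linear regression. *FOCS*.
- Kreĭn, M. and Nudel'man, A. (1977). *The Markov Moment Problem and Extremal Problems*. AMS.
- Lindsay, B. (1989). Moment matrices: applications in mixtures. *Ann. Statist.* 17.
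- Liu, A., Li, J. and Moitra, A. (2022). Robust model selection and nearly-proper learning for GMMs. *NeurIPS*.
- Lou, B. (2018). The zero number diminishing property under general boundary conditions. arXiv:1809.00309.
- Pinkus, A. (2010). *Totally Positive Matrices*. Cambridge.
- Schiebinger, G., Robeva, E. and Recht, B. (2015). Superresolution without separation. arXiv:1506.03144.
- Streeter, M. and Golovin, D. (2008). An online algorithm for maximizing submodular functions. *NeurIPS*.
- Suggala, A. and Netrapalli, P. (2020). Online non-convex learning: following the perturbed leader is optimal. *ALT*.
- Zhang, Y., Wainwright, M. and Jordan, M. (2014). Lower bounds on the performance of polynomial-time algorithms for sparse linear regression. *COLT*.

## Appendix A Supplements for Section 2

The following zero number theorem is used (Angenent, 1988; Chen, 1998; see Lou, 2018, Theorems A and 1.1).

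> For a nontrivial classical solution of (2) with its boundary conditions, the number $Z(T)$ of zeros of $u(\cdot,T)$ in $[0,L]$ is finite and nonincreasing. If $u=\partial_yu=0$ at a point of $[0,L]$ at time $T$, then $Z(T')>Z(T'')$ whenever $T'<T<T''$.

The present boundary conditions reduce to the Neumann case on multiplying $u$ by a smooth positive function. Two consequences are needed.

**(Z1)** *If a nontrivial solution has at most $m$ sign changes at every time, then $Z\le m$, and $u(0,\cdot)$ has at most $m$ zeros.*

Indeed, multiple zeros occur only at isolated times. At all other times $Z$ is the number of sign changes, so $Z\le m$ throughout by monotonicity. Every zero at $y=0$ is multiple by the boundary condition, and so it lowers $Z$.

**(Z2)** *A solution starting from a signed combination of $m+1$ point masses has at most $m$ sign changes at each time. A solution starting from $K$ positive point masses minus a nonnegative measure has at most $2K$.*

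To see this, approximate the initial measure weakly by smooth functions that satisfy the boundary conditions and have at most the stated number of zeros, all simple. Their solutions keep that number of zeros for a short time, and it cannot increase later. These solutions converge pointwise at later times, and a pointwise limit cannot have more sign changes.

**Proof of Proposition 2.3.** For (1), write
$$G=A^{-1}e^{vl/2D-\gamma\tau}h(l,\tau),\qquad\gamma=k+\frac{v^2}{4D},\qquad h(l,\tau)=\frac{e^{-l^2/4D\tau}}{\sqrt{4\pi D\tau}}.$$
Up to positive row and column factors, the matrix in (i) is $[e^{q_iy_j^2}]$, with $q_i=-1/(4D(\tau_i-t))$ increasing. This is a generalized Vandermonde matrix, whose determinant is positive. Part (ii) follows from
$$h(l,T-t)=\int_0^\infty\big[h(l-y,t'-t)+h(l+y,t'-t)\big]\,h(y,T-t')\,dy.$$

For (2), part (ii) holds with $P=Au$ at time $t'$. Part (i) is proved by induction. The case $m=1$ is positivity of the Green function.

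For $m\ge2$, let $e_j$ be the cofactors of the first row, so that $(-1)^{j+1}e_j>0$. Let $u$ be the solution with initial mass $\sum_je_j\delta_{y_j}$. Then $u(0,\tau_1)$ is the determinant, and $u(0,\tau_i)=0$ for $i\ge2$. By (Z1) and (Z2), $Z\le m-1$. Since $Z$ drops at each of $\tau_2,\dots,\tau_m$, it equals $m-1$ on $(t,\tau_2)$. In particular, $u(0,\cdot)$ has no zero there.

For $T$ close to $t$, weak convergence shows that $u(\cdot,T)$ takes the sign of $e_j$ at some point near $y_j$, for each $j$. All $m-1$ zeros lie between these points. Thus $u(0,T)$ has the sign of $e_1$, and so $u(0,\tau_1)>0$. ∎

The next lemma is the classical variation diminishing property, in the form needed here.

**Lemma A.1.** Let $M$ be STP with $q$ rows, and let $z\ne0$. If $Mz$ has weak signs $+,-,+,\dots$, then $z$ has a subsequence of length $q$ with strict signs $+,-,+,\dots$.

*Proof.* Divide the nonzero entries of $z$ into $r$ maximal blocks of constant sign, and let $s$ be the first sign. Sum the columns in each block with weights $|z_j|$. This gives a $q\times r$ matrix $M'$, which is STP by multilinearity. Moreover, $Mz=M'e$ with $e=(s,-s,s,\dots)$.

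If the conclusion fails, then either $s=-1$ and $r\le q$, or $s=1$ and $r<q$. Take rows $1,\dots,r$ in the first case and rows $2,\dots,r+1$ in the second. On these rows, $M'e$ has the weak signs of $-e$. By Cramer's rule, the inverse of a square STP matrix has checkerboard signs. Hence $e$ has the weak signs of $-e$, a contradiction. ∎

**Proof of Proposition 2.4.** By Proposition 2.3(ii), $C_x=\int G(\cdot|y,t')\,\mu(dy)$ for a nonnegative measure $\mu$. Here $\mu=\nu$ if $t=t'$, and $\mu$ has a density if $t<t'$. Split $\mu=\mu_0+\mu_1$, where $\mu_0$ is its restriction to the sites of $\nu'$.

By the Carathéodory–Richter theorem, finitely many integrals against a nonnegative measure on a set are reproduced by a finitely supported nonnegative measure on that set. Replace $\mu_1$ by such a measure $\tilde\mu_1$, supported off the sites of $\nu'$ and having the same $2K+1$ readings.

The mass vector of $\nu'-\mu_0-\tilde\mu_1$ has at most $K$ positive entries. If it were nonzero, Lemma A.1 would give $K+1$ of them. So $\tilde\mu_1=0$ and $\mu_0=\nu'$. As $G>0$, it follows that $\mu_1=0$ and $\mu=\nu'$.

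If $t=t'$, this gives $x=x'$. If $t<t'$, then $\mu$ both has a density and is finitely supported, so $\mu=0$ and $\nu=\nu'=0$. ∎

**Proof of Proposition 2.5.** Let $M$ be the STP matrix formed by all $2p$ vectors, ordered by location. Let $S$ be the set of columns in the pairs of $Q$. If $|S|\ge|J|$, then $F_J(Q)=0$ and (5) is trivial.

Otherwise, let $\Sigma=M^\top M$, and let $\Pi$ be the projection onto $V_J(Q)^\perp$. The columns in $S$ are independent. For columns $i,i'\notin S$, the Schur complement formula gives
$$\langle\Pi M_i,\Pi M_{i'}\rangle=\frac{\det\Sigma[(S,i),(S,i')]}{\det\Sigma[S,S]},$$
where $i$ and $i'$ are listed last. Since $S$ is a union of disjoint adjacent pairs, moving either index to its sorted position is an even permutation. By the Cauchy–Binet formula, the numerator is therefore
$$\sum_I\det M[I,S\cup\{i\}]\,\det M[I,S\cup\{i'\}]\ge0.$$
Columns in $S$ are annihilated by $\Pi$. Hence all projected columns have nonnegative inner products.

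Write $f=\sum_{j\in Q^*}f_j$, with $f_j$ a nonnegative combination of pair $j$. Dropping the nonnegative cross terms gives
$$\|c-f\|_J^2\ge\Big\|\Pi c-\sum_j\Pi f_j\Big\|^2\ge F_J(Q)-\sum_j\Big(2\langle\Pi c,\Pi f_j\rangle-\|\Pi f_j\|^2\Big).$$
The $j$th summand equals $F_J(Q)-\|\Pi(c-f_j)\|^2$, which is at most $\Delta_J(j|Q)$. ∎

## Appendix B Supplements for Section 3

**Proof of Theorem 3.1.** The upper bars bound the total mass. By weak compactness, a feasible program (6) has a solution, and the set of feasible times is closed.

(i) Put $T_{n+1}=\bar T$ within this proof. Let $\mathcal C\subset\mathbb R^{n+1}$ be the cone of readings of nonnegative measures on $X$ at time $t$, and let $z$ be the readings of $\nu$. By optimality, $\mathcal C$ is disjoint from the convex set
$$\mathcal B=\prod_{i\le n}[\alpha_i,\beta_i]\times(-\infty,z_{n+1}).$$
Separate these sets by a vector $\lambda\ne0$. Since $z\in\mathcal C\cap\overline{\mathcal B}$, the point $z$ minimizes $\langle\lambda,\cdot\rangle$ on $\mathcal C$ and maximizes it on $\overline{\mathcal B}$.

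The first fact shows that $\varphi(l)=\sum_i\lambda_iG(T_i|l,t)$ is nonnegative on $X$ and vanishes at the sites of $\nu$. The second shows that $\lambda_{n+1}\ge0$. It also shows, for $i\le n$, that $\lambda_i<0$ implies $z_i=\alpha_i$, and $\lambda_i>0$ implies $z_i=\beta_i$.

Take the $K+1$ separated sites and one point of $X$ in each gap. At these $2K+1$ points, $-\varphi$ has weak signs $+,-,\dots,+$. By Lemma A.1, $\lambda$ has a subsequence of length $2K+1$ with strict signs $-,+,\dots,-$. Its last entry is negative, so it avoids the index $n+1$. This gives the alternating contacts.

Now let $x'\in\mathcal F_K$, with $t'\ge t$, satisfy the constraints at such contacts. Then $C_{x'}-C_{(\nu,t)}$ has weak signs $+,-,\dots,+$. By Proposition 2.4, $\nu$ has at most $K$ sites, a contradiction.

(ii) In $[0,L]$, any distinct points are separated, and every feasible release has time $t'\ge t$. Apply (i) with $K$ equal to the number of sites of any finitely supported feasible release. The proof of (i) is also valid for $K=0$. ∎

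**Proof of Theorem 3.2.** Fix a grid time. Every program in Step 2 is feasible, because $g$ lies in the cone. Let $f$ be the readings of any grid release in $\mathcal F_K$ at this time, and set
$$m_i^*=\lceil n(f_i-g_i)^2/\eta\rceil.$$

Whenever Step 3 widens bars, $f$ violates one of them by Theorem 3.1(i). For that index, $m_i<m_i^*$. Thus $\sum_i\min(m_i,m_i^*)$ increases, and the number of widenings is at most
$$\sum_im_i^*\le n\|f-g\|^2/\eta+n.$$
Taking $f=0$ and using $\|g\|\le\|b\|$ bounds the number of linear programs.

Each widening adds $2K+1$ to $\sum_im_i$. So the readings $\hat f$ of the last solution satisfy
$$\|\hat f-g\|^2\le\frac\eta n\sum_im_i\le(2K+1)\big(\|f-g\|^2+\eta\big).$$
Projection onto a convex set gives $\|f-g\|^2+\|g-b\|^2\le\|f-b\|^2$. By the Cauchy–Schwarz inequality,
$$\|\hat f-b\|^2\le(2K+2)\Big(\frac{\|\hat f-g\|^2}{2K+1}+\|g-b\|^2\Big)\le(2K+2)\big(\|f-b\|^2+\eta\big).$$

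It suffices to compare with $x\in\mathcal F_K$ such that $d=\|C_x-b\|\le\|b\|$. Then $\|C_x\|\le2\|b\|$. Taking $f=C_{x^\circ}$ and using (4) gives $\|\hat f-b\|\le\sqrt{2K+2}\,(d+5\varepsilon\|b\|)$.

The left-to-right cover in Step 4 uses at most $K$ sets, since their left points are separated sites. Merging changes $\hat f$ by at most $2\varepsilon\|\hat f\|$. The final distance is therefore at most
$$(1+2\varepsilon)\|\hat f-b\|+2\varepsilon\|b\|\le\sqrt{2K+2}\,(d+9\varepsilon\|b\|).\qquad∎$$

Three estimates are used both here and in Appendix C.

First, if $x\in\mathcal F_K$ and $\|C_x\|\le2\sqrt N$, then (4) gives, for every $J$,
$$\big|\,\|c-C_{x^\circ}\|_J^2-\|c-C_x\|_J^2\,\big|\le24\varepsilon N+16\varepsilon^2N\le\sigma^2.\tag{8}$$
Under Assumption 2.2, write $f^*=C_{x^*}$. Its entries are means of readings, so $\|f^*\|\le\sqrt N$ and (8) applies to $x^*$. Let $t^\circ$ and $Q^*$ be the time and site indices of the rounding of $x^*$. Let $F_J^\circ$ be its squared loss on $J$.

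Second, at time $t^\circ$, (5) shows that a greedy step multiplies $(F_J(Q)-F_J^\circ)_+$ by at most $1-1/K$. Hence
$$F_J(Q_J^{\rm g})\le F_J^\circ+Ne^{-R/K}\le F_J^\circ+\sigma^2.\tag{9}$$

Third, for an orthogonal projection $\Pi$ of rank $d$, one has $\|\Pi\xi\|^2\le\sigma^2(2d+3u)$ with probability at least $1-e^{-u}$ (Hsu et al., 2012). Apply this with $u=(R+2)H$ to the span of $V_J(Q)$ and $f^*|_J$, for all intervals $J$, all grid times, and all $|Q|\le R$. There are at most $N^2p(p+1)^R$ such spaces, each of dimension at most $2R+1$.

So there is an event $\mathcal E$, of probability at least $1-\delta$, on which all these projections of $\xi$ have squared norm at most $\theta$. On $\mathcal E$, every $f\in V_J(Q)$ with $|Q|\le R$ satisfies
$$\|c-f\|_J^2-\|\xi\|_J^2\ge\|f-f^*\|_J^2-2\sqrt\theta\,\|f-f^*\|_J\ge\max\big\{-\theta,\ \tfrac12\|f-f^*\|_J^2-2\theta\big\}.\tag{10}$$

**Proof of Theorem 3.3.** Work on $\mathcal E$, with $J=\{1,\dots,n\}$. By (8) and (9), the vector $b$ in Algorithm 2 satisfies $\|c-b\|_J^2\le\|\xi\|_J^2+2\sigma^2$. By (10), $\|b-f^*\|_J^2\le4\theta+4\sigma^2\le5\theta$.

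Also $\|b\|\le\sqrt N$, so $9\varepsilon\|b\|\le\sigma$. Theorem 3.2 gives
$$\|C_{x^n}-f^*\|_J\le\sqrt{2K+2}\,(\sqrt{5\theta}+\sigma)+\sqrt{5\theta}.$$
The claim follows from $\theta=O(\sigma^2KH^2)$. ∎

**Proof of Theorem 3.4.** (i) Uniqueness follows from Proposition 2.4, applied with the later release as $x'$. With $2K$ times it fails, because no open subset of $\mathbb R^{2K+1}$ maps continuously and injectively into $\mathbb R^{2K}$.

(ii) Write $s_j,y_j,t$ for the masses, sites, and time of $x^*$. It is first shown that the Jacobian of any $2K+1$ readings is nonsingular at $x^*$.

*Uniform river.* Suppose $\lambda\ne0$ annihilates the Jacobian at times $\tau_i$, and put $\varphi(l,t)=\sum_i\lambda_iG(\tau_i|l,t)$. Then $\varphi=\partial_l\varphi=0$ at each $y_j$. At these points $\partial_t\varphi=-D\partial_l^2\varphi$, so $\sum_js_j\partial_l^2\varphi(y_j,t)=0$.

Up to a positive factor, $\varphi$ is a nontrivial combination of $2K+1$ real exponentials in $l^2$. It thus has at most $2K$ positive zeros, counted with multiplicity. Hence the $y_j$ are exactly double zeros, and there are no others. All $\partial_l^2\varphi(y_j,t)$ then have the same strict sign, a contradiction.

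*Variable river.* Let $u$ be the derivative of the concentration field at $x^*$ in a nonzero direction $(\dot s,\dot y,\dot t)$. It solves (2) for $T>t$. Its difference quotients have at most $2K$ sign changes by (Z2), so $u$ does too.

For $\chi\in C_c^\infty(0,L)$, the adjoint equation shows that, as $T\downarrow t$,
$$\int Au\chi\,dy\to\sum_j\big[\dot s_j\chi+s_j\dot y_j\chi'-s_j\dot t\,(D\chi''+\text{lower-order terms})\big](y_j).$$
This is nonzero for some $\chi$, so $u$ is nontrivial. By (Z1), $u(0,\cdot)$ cannot vanish at $2K+1$ times.

*Stability.* Choose one time in each of the given intervals, and let $r(x)$ be the largest value of $|C_x-C_{x^*}|$ at these times. The claim is that, uniformly in this choice, every $x\in\mathcal F_K$ with small $r(x)$ has exactly $K$ sites and satisfies $\|x-x^*\|\le\kappa'r(x)$.

Consider any sequence of releases and times with $r(x)\to0$. The masses are bounded because $G>0$, so the parameters and times converge along a subsequence. By (i), the limit release is $x^*$. Since $x^*$ needs all $K$ sites, the ordered parameter vectors converge to $x^*$. If $\|x-x^*\|/r(x)$ were unbounded, a limit of $(x-x^*)/\|x-x^*\|$ would lie in the kernel of the Jacobian. This proves the claim.

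By Theorem 3.3, each interval contains a sampling time at which $|C_{x^n}-C_{x^*}|=O(\sigma KH/\sqrt m)$. Applying the claim at these times completes the proof. ∎

## Appendix C Supplements for Section 4

**Proof of Theorem 4.1.** Condition on data in $\mathcal E$, and consider the copy with time $t^\circ$. By (8), (9), and (10), for every interval $J$,
$$F_J^\circ\le U_J\le F_J^\circ+3\theta.\tag{11}$$

*Step 1: the true sites gain weight.* Let $J$ be a completed phase, and put $X_r=F_J(Q_r)-U_J$. Then $N\ge X_0\ge\dots\ge X_R>\theta$. By (5) and (11), $\sum_{j\in Q^*}\Delta_J(j|Q_r)\ge X_r$. Hence $\sum_{j\in Q^*}\rho_{r,j}\ge1$ for each $r$, and
$$\sum_{j\in Q^*}\rho_j\ge1.\tag{12}$$

*Step 2: the total weight grows slowly.* Let $\bar w$ be the normalized weights during the phase. Put $Y_r=\rho_{r,j_{r+1}}$ and $\mu_r=\sum_j\bar w_j\rho_{r,j}$. In a completed phase, $Y_r=1-X_{r+1}/X_r$, so
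$$\sum_rY_r\le\log(X_0/X_R)\le\log(N/\theta)\le H.$$

The end of the phase depends on the draws, so a union bound is used. Fix $a\le n$, and condition on a history in which a phase starts at $a$. Define $\rho_{r,j}$ for $J=[a,n]$ by the same formula when $X_r>0$, and as zero otherwise. Then $Y_r\in[0,1]$ has conditional mean $\mu_r$ given $j_1,\dots,j_r$.

Since $e^{-y}\le1-y/2$ on $[0,1]$, one has $\mathbb E\exp\sum_r(\mu_r/2-Y_r)\le1$. By Markov's inequality,
$$\sum_r\mu_r\le2\sum_rY_r+2\log(N^2/\delta),$$
except with probability $\delta/N^2$. Take a union bound over $(a,n)$. With probability at least $1-\delta$, every completed phase satisfies
$$\sum_j\bar w_j\rho_j\le\frac{4H}R\le\frac1{4K}.$$
As $2^\rho\le1+\rho$ on $[0,1]$, each update multiplies the total weight by at most $e^{1/(4K)}$.

*Step 3: there are few phases.* After $P\ge1$ completed phases, (12) gives an index of weight at least $2^{P/K}$. Thus $2^{P/K}\le p\,e^{P/(4K)}$, and $P\le3K\log p\le3KH$.

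*Step 4: summation.* Remove the last round from a phase, completed or not, and call the rest $J'$. The removed round costs at most $4$. If $J'$ is nonempty, the stopping test failed on it, so $F_{J'}(Q_R)\le F_{J'}^\circ+4\theta$ by (11). By (7), the loss in the phase exceeds that of the rounded true release by $O(\theta+RH)=O(KH^2)$.

There are at most $3KH+1$ phases, and combining the copies costs $8\log p$. With (8), this gives
$$\sum_n(\hat c_n-c_n)^2\le\|\xi\|^2+O(K^2H^3).$$

Finally, the infimum in Definition 2.1 may be restricted to $\|c-C_x\|\le\|c\|$, where $\|C_x\|\le2\sqrt N$. For such $x$, (8) and (10) give $\|c-C_x\|^2\ge\|\xi\|^2-\theta-\sigma^2$. Subtracting proves the regret bound.

Each copy performs polynomially many least-squares computations, each with at most $N$ rows and $2R+2$ columns, which gives the running time. ∎

**Proof of Theorem 4.2.** If $H>N$, the bound follows from $\mathfrak R(N)\le4N$. Otherwise, fix $x\in\mathcal F_K$ with $\|c-C_x\|\le\|c\|$. Let $Q^*$ and $F_J^\circ$ now refer to $x^\circ$, and consider the copy with the time of $x^\circ$. Define
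$$E_r=\mathbb E\sum_J\big(F_J(Q_r)-F_J^\circ\big),$$
where the sum is over phases and $Q_r$ is the draw in phase $J$.

All gains lie in $[0,B]$. Comparing the final weight $w_j^{(r)}$ with the total weight, as in the previous proof, gives for every $j$
$$\sum_J\Delta_J(j|Q_r)\le2\Big(B\log p+\sum_J\sum_i\bar w_i^{(r)}\Delta_J(i|Q_r)\Big).$$
Given the earlier phases, $j_{r+1}$ is independent of $Q_r$. So the double sum has expectation $E_r-E_{r+1}$. Summing over $j\in Q^*$ and using (5) gives $E_r\le2K(B\log p+E_r-E_{r+1})$, that is,
$$E_{r+1}\le\Big(1-\frac1{2K}\Big)E_r+B\log p.$$
Since $E_0\le N$, it follows that $E_R\le Ne^{-R/(2K)}+2KB\log p\le1+2KBH$.

By (7), each of the at most $N/B+1$ phases adds $O(KH^2)$. Rounding adds at most $1$ by (8), and combining the copies adds $8\log p$. The expected excess loss over $x$ is therefore
$$O\big(KBH+(N/B+1)KH^2\big)=O\big(KH^{3/2}\sqrt N\big).$$
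Taking the supremum over $x$ completes the proof. ∎
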